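\documentclass[11pt,a4paper]{amsart}

\usepackage{amssymb}
\usepackage{mathtools}
\usepackage{booktabs}
\usepackage[margin=25mm,bottom=30mm]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\mmse}{mmse}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Yvec}{\mathbf{Y}}
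\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\kb}[2]{|#1\rangle\langle#2|}

\begin{document}

\title[A Sharp Bound on the Sandwich Covariance for Diffusive SMEs]
{A Sharp Lower Bound on the Sandwich Covariance for Diffusive Stochastic
Master Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The record of a continuously observed quantum system can fluctuate less than
the white noise that drives it. The asymptotic covariance of the averaged-state
contrast estimator of Kobayashi and Nakajima can therefore be smaller than the
inverse of its information matrix. We ask how much smaller it can be, and answer
in terms of the eigenvalues of the averaged state $\bar\rho_t$. The logarithm of
the ratio of the two determinants is at most a weighted time integral of
$8(\Tr\bar\rho_t^{1/2}-1)+\frac83(1-\Tr\bar\rho_t^{3/2})$, whatever the
dimension, the Hamiltonian and the measurement strength. Both coefficients are
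optimal, every value of the bound is approached, and the largest gain available
to a $d$-level system has order $\sqrt d$. R\'enyi entropies of order above
$1/2$ give no bound, even for one parameter and one channel. The proof goes
through an entropy power inequality for matrix product states.
\end{abstract}

\maketitle

\section{Introduction}

Let a $d$-level quantum system be monitored through $r$ diffusive channels up to
time $T$. Its conditional state solves
\begin{equation}\label{eq:sme}
    d\rho_t=\cL\rho_t\,dt
    +\sum_{k=1}^r\bigl(\cK_k\rho_t-\Tr(\cK_k\rho_t)\rho_t\bigr)\,dW_t^{(k)},
\end{equation}
where $\rho_0$ is a given density matrix, the $W^{(k)}$ are independent Wiener
processes, and
\[
    \cL\rho:=-i[H,\rho]
    +\sum_{k=1}^r\Bigl(L_k\rho L_k^*-\frac12\{L_k^*L_k,\rho\}\Bigr),
    \qquad
    \cK_k\rho:=L_k\rho+\rho L_k^*.
\]
The matrices $H=H^*$ and $L_1,\dots,L_r$ belong to $M_d(\C)$. The observer sees
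the record $\Yvec=(Y^{(1)},\dots,Y^{(r)})^\top$ given by
\begin{equation}\label{eq:record}
    dY_t^{(k)}=\Tr(\cK_k\rho_t)\,dt+dW_t^{(k)},\qquad \Yvec_0=0.
\end{equation}
See \cite{WM} for the physical background. The averaged state is
$\bar\rho_t:=\E[\rho_t]=e^{t\cL}\rho_0$, and the mean signal $h(t)\in\R^r$ has
components $\Tr(\cK_k\bar\rho_t)$.

Suppose that the coefficients depend on a parameter $\theta\in\R^p$ with true
value $\theta_0$. Kobayashi and Nakajima \cite{KN} estimate $\theta$ by fitting
$h(t,\theta)$ to the average of $N$ independent records. Their estimator uses
the averaged state and never solves \eqref{eq:sme}. They prove that it is
asymptotically normal with covariance $V=I^{-1}\Sigma I^{-1}$, where
\begin{equation}\label{eq:objects}
    I:=\int_0^TF(t)F(t)^\top dt,\qquad
    \eta:=\int_0^TF(t)\{d\Yvec_t-h(t)\,dt\},\qquad
    \Sigma:=\E[\eta\eta^\top],
\end{equation}
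and $F(t)=\nabla_\theta h(t,\theta_0)\in\R^{p\times r}$. They estimate $V$ from
the data and invert it to form Studentized statistics, but give no lower bound on
it.

If the drift in \eqref{eq:record} were independent of the noise, we would have
$\Sigma\succeq I$ and $V\succeq I^{-1}$. Measurement back-action correlates the
two, and the drift can cancel part of the noise. In quantum optics this is
called squeezing. It raises a question about the estimator of \cite{KN}:
\emph{does the averaged state, from which the estimator is built, limit how far
$V$ can fall below $I^{-1}$?}

The known limits on squeezing involve other quantities. Barchielli and
Gregoratti \cite{BG} show that the noise spectra of two conjugate quadratures
have product at least one. This bounds the observed noise in terms of the
unobserved one, which can grow in proportion to the measurement strength and to
$T$. The fluctuation--response bounds of Gu and Liu \cite{GL} compare the noise
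with a response coefficient and an emission rate. Massel \cite{Massel} bounds the
variances of the internal modes of linear bosonic networks. We know of no
earlier bound on the output noise in terms of the eigenvalues of the state
alone.

We prove such a bound and show that it is sharp. Put
\begin{equation}\label{eq:E}
    \cE(\rho):=8\bigl(\Tr\rho^{1/2}-1\bigr)
    +\frac83\bigl(1-\Tr\rho^{3/2}\bigr).
\end{equation}
Our main inequality is
\begin{equation}\label{eq:intro}
    \log\frac{\det I^{-1}}{\det V}
    \le\int_0^T\|I^{-1/2}F(t)\|_{\op}^2\,\cE(\bar\rho_t)\,dt .
\end{equation}
The left-hand side is twice the logarithm of the ratio of the volumes of two
confidence ellipsoids. The right-hand side is computed from quantities already
needed to fit the model. The weight has total mass one when $p=1$, and also when
each channel carries its own location parameter. In the second case all the
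channels share the single budget $\cE$, however many there are. The square root
in \eqref{eq:E} cannot be avoided: $V$ can be an arbitrarily small fraction of
$I^{-1}$ while the von Neumann entropy of $\bar\rho_t$ stays arbitrarily close to
zero.

The proof draws on several known ideas. The record is the outcome of a
measurement on a matrix product state, whose entanglement spectrum across time
$t$ is the spectrum of $\bar\rho_t$ \cite{OEV}. We observe the record through
Gaussian noise, as in the proof of the entropy power inequality by Verd\'u and
Guo \cite{VG}. For dependent variables this leaves cross terms, which were
studied by Takano and Johnson; see \cite{Johnson,Rioul} and the quantitative
version in \cite{MMR}. We group the cross terms along antidiagonals. This is a
time-dependent form of the bound on the gain of a linear system by its Hankel
singular values \cite{Glover}. We then pay for them with the decrease of a
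potential, as in stochastic localization \cite{Eldan,EM}. Concave functions of
the reduced state are known to decrease on average under local measurements
\cite{Vidal}. The new step is Lemma~\ref{lem:dissipation}, which shows that the
rate of decrease of $\cE$ dominates the trace norm of the covariance between past
and future.

Section~\ref{sec:prelim} fixes notation and assumptions, and
Section~\ref{sec:main} states the bound and the optimality results. These are
proved in Section~\ref{sec:proofs}, first for discrete records and then in the
limit. Section~\ref{sec:example} evaluates the bound for a qubit.
Appendix~\ref{app} holds the discretization and truncation lemmas.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

\paragraph{(N1)}
The operator, Hilbert--Schmidt and trace norms are $\|\cdot\|_{\op}$,
$\|\cdot\|_{\HS}$ and $\|\cdot\|_1$. Identity matrices are written $\one$, and
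$\preceq$ is the order on self-adjoint matrices. The standard Gaussian measure in
any dimension is denoted by $\gamma$.

\paragraph{(N2)}
The differential entropy of a square-integrable random vector $X$ in $\R^p$ is
\[
    \Ent(X)=\frac p2\log(2\pi)+\frac12\E|X|^2-D(X\,\|\,\gamma)\in[-\infty,\infty),
\]
where $D$ is relative entropy. Since $D$ is weakly lower semicontinuous,
$\Ent(X)\ge\limsup_n\Ent(X_n)$ whenever $X_n\to X$ in law with convergence of
second moments. We also use the Gaussian bound
$\Ent(X)\le\frac12\log\det(2\pi e\Cov X)$.

\paragraph{(N3)}
The function $\cE$ in \eqref{eq:E} is continuous and concave on density
matrices, and depends only on the nonzero eigenvalues. It vanishes exactly on
pure states, and $0\le\cE\le8\sqrt d$. We put
$\cE_*:=\max_{0\le t\le T}\cE(\bar\rho_t)$.

\paragraph{(N4)}
The \emph{location model} of a system $(H,L_1,\dots,L_r,\rho_0)$ is the family
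\[
    L_k^\theta:=L_k+\frac{\theta_k}2\one,\qquad
    H^\theta:=H+M^\theta,\qquad
    M^\theta:=-\frac i4\sum_{k=1}^r\theta_k(L_k-L_k^*),
\]
with $p=r$ and $\theta_0=0$. Adding $c\one$ to $L_k$ adds
$\frac12[\bar cL_k-cL_k^*,\,\cdot\,]$ to $\cL$. Hence $\cL^\theta=\cL$ and
$h(t,\theta)=h(t)+\theta$, so that
\[
    F=\one,\qquad I=T\one,\qquad \Sigma=\Cov\Yvec_T .
\]
The time change $(H,L_k,T)\mapsto(\Gamma H,\sqrt\Gamma L_k,T/\Gamma)$ preserves
$\Sigma/T$ and the range of $t\mapsto\bar\rho_t$. We may therefore construct
examples on any horizon and transfer them to a prescribed one.

\subsection{Assumptions}

We allow any weight $F$ in \eqref{eq:objects}, subject to two conditions.

\begin{assumption}\label{ass:cont}
The function $F:[0,T]\to\R^{p\times r}$ is deterministic and continuous.
\end{assumption}

\begin{assumption}\label{ass:pos}
The matrix $I=\int_0^TFF^\top dt$ is invertible.
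\end{assumption}

Both hold for $F=\nabla_\theta h(\cdot,\theta_0)$ under the hypotheses of the
asymptotic normality theorem of \cite{KN}. Define the leverage and its total mass
by
\[
    \ell(t):=\|I^{-1/2}F(t)\|_{\op}^2,\qquad \kappa:=\int_0^T\ell(t)\,dt .
\]
Since $\int_0^T\|I^{-1/2}F\|_{\HS}^2\,dt=p$, we have
$p/\min\{p,r\}\le\kappa\le p$. In a location model, $\ell=1/T$ and $\kappa=1$.

\section{Main results}\label{sec:main}

\subsection{The lower bound}

Our first result bounds the entropy of the score $\eta$, and through it the
covariance.

\begin{theorem}\label{thm:bound}
Under Assumptions~\ref{ass:cont} and~\ref{ass:pos},
\begin{equation}\label{eq:entropy}
    \Ent(\eta)\ge\frac12\log\det(2\pi eI)
    -\frac12\int_0^T\ell(t)\,\cE(\bar\rho_t)\,dt .
\end{equation}
Consequently,
\begin{equation}\label{eq:det}
    \log\frac{\det I}{\det\Sigma}\le\int_0^T\ell(t)\,\cE(\bar\rho_t)\,dt,
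\end{equation}
which is \eqref{eq:intro}, and
\begin{equation}\label{eq:loewner}
    \Sigma\succeq e^{-\cE_*}I,\qquad V\succeq e^{-\cE_*}I^{-1}.
\end{equation}
\end{theorem}

\begin{remark}
Unobserved channels correspond to zero columns of $F$, so losses and inefficient
detectors are covered. The theorem also passes to long times. If
$\bar\rho_t\to\rho_\infty$ and $T^{-1}\Cov\Yvec_T\to S$, then the choice $F=\one$
gives
\[
    \det S\ge e^{-\cE(\rho_\infty)} .
\]
Thus the steady state bounds the total zero-frequency squeezing of all output
channels.
\end{remark}

\subsection{Optimality}

Call
\[
    \cG:=\frac1\kappa\log\frac{\det I}{\det\Sigma}
\]
the \emph{gain}. Theorem~\ref{thm:bound} gives $\cG\le\cE_*$. The next theorem
shows that this cannot be improved.

\begin{theorem}\label{thm:sharp}
Fix $T>0$.
\begin{itemize}
\item[(i)] For every $x>0$, the supremum of $\cG$ over all location models with
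$\cE_*\le x$ equals $x$.
\item[(ii)] If either coefficient in \eqref{eq:E} is lowered, then \eqref{eq:det}
fails for a location model with $d=2$ and $p=r=1$.
\item[(iii)] The supremum $\cG_d$ of $\cG$ over all $d$-level systems and all
weights satisfies
\[
    \Bigl(\frac{3\sqrt3}{2}-o(1)\Bigr)\sqrt d\le\cG_d\le8\sqrt d
    \qquad\text{as }d\to\infty .
\]
The lower bound is given by location models.
\end{itemize}
\end{theorem}

The R\'enyi entropy of order $\alpha$ is $(1-\alpha)^{-1}\log\Tr\rho^\alpha$, so
the leading term of $\cE$ corresponds to $\alpha=1/2$. This order is the exact
threshold, already for a single standard error.

\begin{theorem}\label{thm:threshold}
Let $T,x,\varepsilon>0$ and $\alpha\in(1/2,1)$. There is a finite-dimensional
location model with $p=r=1$ such that $\Sigma\le e^{-x}I$ and, for all
$t\in[0,T]$,
\[
    \Tr\bar\rho_t^{\,\alpha}\le1+\varepsilon,\qquad
    8\log\Tr\bar\rho_t^{1/2}\le x+\varepsilon .
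\]
\end{theorem}

R\'enyi entropies decrease with their order. Theorems~\ref{thm:bound}
and~\ref{thm:threshold} therefore show that a positive upper bound on the
R\'enyi entropy of order $\alpha$ along the averaged trajectory keeps $\Sigma/I$
away from zero if and only if $\alpha\le1/2$. In particular, neither the von
Neumann entropy nor the purity does so.

\begin{remark}
The examples for Theorem~\ref{thm:sharp}(i) and~(iii) use many channels. For
$p=1$ and $\max_t\Tr\bar\rho_t^{1/2}\le z$, our results place the largest gain
between $8\log z$ and $8(z-1)+8/3$. We do not determine its order for large $z$
in that case, nor the exact constant in Theorem~\ref{thm:sharp}(iii).
\end{remark}

\begin{remark}
In \cite{KN} the Hamiltonian and the measurement operators have separate
parameters. Our examples can be put in that form at the cost of one more channel.
In (N4), keep $H$ fixed and add $L_{r+1}^\theta:=i\one+M^\theta$. Then
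$\cL^\theta=\cL+O(|\theta|^2)$. In all our examples $iH$, $L_k$ and $\rho_0$ are
real matrices, so $\Tr(M^\theta\bar\rho_t)=0$ and $F=(\one,0)$. Thus $I$,
$\Sigma$, $\ell$ and $\bar\rho_t$ are unchanged, and $h(0,\theta)$ identifies
$\theta$.
\end{remark}

\section{Proof of the main results}\label{sec:proofs}

\subsection{The lower bound}

\subsubsection{An entropy inequality for discrete records}

Let $\psi:(\R^r)^n\to M_d(\C)$ be a polynomial map with
$\int\|\psi\|_{\HS}^2\,d\gamma=1$. Let $\xi=(\xi_1,\dots,\xi_n)$, with
$\xi_i\in\R^r$, have law $\|\psi\|_{\HS}^2\,d\gamma$, and let $f_\psi$ be its
Lebesgue density. For a unit vector $g\in\R^r$, write $\partial_{i,g}$ for the
derivative along $g$ in the $i$-th block of variables. Put
\[
    J(\psi):=\max_{i,g}\E\bigl[(\partial_{i,g}\log f_\psi(\xi))^2\bigr].
\]
We have $f_\psi=\|\Psi\|_{\HS}^2$, where $\Psi$ is $\psi$ times the square root of
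the Gaussian density. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{eq:fisher}
    J(\psi)\le\max_{i,g}\int\|(2\partial_{i,g}-g\cdot x_i)\psi(x)\|_{\HS}^2\,
    \gamma(dx)<\infty .
\end{equation}

For $1\le k<n$, split $x=(x_-,x_+)$ with $x_-=(x_1,\dots,x_k)$. Attach the column
index of $\psi$ to $x_-$ and the row index to $x_+$. This makes $\psi$ a unit
vector of finite Schmidt rank in
\[
    \mathfrak H_-\otimes\mathfrak H_+,\qquad
    \mathfrak H_\pm:=L^2(\gamma(dx_\pm))\otimes\C^d .
\]
Its two reduced states have the same nonzero eigenvalues. We write $\cE_k(\psi)$
for the value of $\cE$ on either of them.

Let $B$ be a standard Wiener process in $\R^{nr}$, independent of $\xi$, and set
\[
    \zeta_\tau:=\tau\xi+B_\tau,\qquad C_\tau:=\Cov(\xi\mid\zeta_\tau).
\]
We denote the $r\times r$ blocks of $C_\tau$ by $C_{\tau,ij}$. The conditional
covariance between past and future is
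$C_\tau^{[k]}:=(C_{\tau,ij})_{i\le k<j}$.

The form of $\cE$ is dictated by the following estimate.

\begin{lemma}\label{lem:hessian}
Let $\sigma=\diag(\lambda_i^2)$ be a positive definite density matrix, with
$\lambda_i>0$. Let $A$ be self-adjoint with $\Tr(\sigma A)=0$. Then
\[
    \frac{d^2}{ds^2}\Big|_{s=0}\cE\bigl(\sigma+s\,\sigma^{1/2}A\sigma^{1/2}\bigr)
    \le-4\sum_{i,j}\lambda_i\lambda_j|A_{ij}|^2 .
\]
\end{lemma}

\begin{proof}
Up to an additive constant, $\cE(\sigma)=\Tr\varphi(\sigma)$ with
$\varphi(y)=8y^{1/2}-\frac83y^{3/2}$. Thus
$\varphi'(\lambda^2)=4/\lambda-4\lambda$. By the divided-difference formula for
derivatives of matrix functions \cite[Theorem~V.3.3]{Bhatia}, the second
derivative is
\[
    \sum_{i,j}\frac{\varphi'(\lambda_i^2)-\varphi'(\lambda_j^2)}
    {\lambda_i^2-\lambda_j^2}\,\lambda_i^2\lambda_j^2|A_{ij}|^2
    =-4\sum_{i,j}\frac{1+\lambda_i\lambda_j}{\lambda_i+\lambda_j}\,
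    \lambda_i\lambda_j|A_{ij}|^2,
\]
where the first quotient means $\varphi''(\lambda_i^2)$ if $\lambda_i=\lambda_j$.
The last fraction is at least one, because $(1-\lambda_i)(1-\lambda_j)\ge0$.
\end{proof}

\begin{lemma}\label{lem:dissipation}
For $1\le k<n$,
\[
    \int_0^\infty\E\|C_\tau^{[k]}\|_1\,d\tau\le\frac14\,\cE_k(\psi).
\]
\end{lemma}

\begin{proof}
For $s=(s_-,s_+)\in(-1,\infty)^2$ and $z=(z_-,z_+)\in\R^{nr}$, put
\[
    \chi_\pm(x_\pm):=\exp\Bigl(\frac12z_\pm\cdot x_\pm-\frac14s_\pm|x_\pm|^2\Bigr),
    \qquad
    Z:=\int\|\chi_-\chi_+\psi\|_{\HS}^2\,d\gamma,
\]
and define $\psi_{s,z}:=Z^{-1/2}\chi_-\chi_+\psi$ and
$u(s,z):=\cE_k(\psi_{s,z})$.

We first check that $u$ is smooth. Write
$\psi=\sum_i\phi_i^-\otimes\phi_i^+$ with two finite linearly independent
families. The Gram matrices $G_\pm$ of $(\chi_\pm\phi_i^\pm)_i$ are smooth in
$(s,z)$. They are positive definite because $\chi_\pm>0$. The squared Schmidt
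coefficients of $\psi_{s,z}$ are the eigenvalues of the positive definite matrix
$Z^{-1}G_-^{1/2}G_+^\top G_-^{1/2}$, so $u$ is smooth.

By Bayes' formula, the law of $\xi$ given $(\zeta_{\tau'})_{\tau'\le\tau}$ is
$\|\psi_{s,z}\|_{\HS}^2\,d\gamma$ at $s=(\tau,\tau)$ and $z=\zeta_\tau$. Its mean
is $\mu:=\nabla_z\log Z$. By the innovations theorem,
$\zeta_\tau-\int_0^\tau\mu\,d\tau'$ is a Wiener process in the filtration of
$\zeta$. It\^o's formula shows that $u((\tau,\tau),\zeta_\tau)$ has drift
$\mathcal A_-u+\mathcal A_+u$, where
\[
    \mathcal A_\pm:=\partial_{s_\pm}+\mu_\pm\cdot\nabla_{z_\pm}
    +\frac12\Delta_{z_\pm}.
\]

To bound the drift at a given point, take a Schmidt decomposition
$\psi_{s,z}=\sum_i\lambda_i\,e_i^-\otimes e_i^+$. For each scalar coordinate
$x^a$ of $x_\pm$, define
\[
    A^a_{ij}:=\langle e_i^\pm,(x^a-\mu^a)e_j^\pm\rangle,
    \qquad
    (R_\pm)_{a,(i,j)}:=\sqrt{\lambda_i\lambda_j}\,A_{ij}^a .
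\]
The covariance between a coordinate $x^a$ of $x_-$ and a coordinate $x^b$ of
$x_+$ is $\sum_{i,j}\lambda_i\lambda_jA^a_{ij}A^b_{ij}$. Hence
$C^{[k]}=R_-R_+^\top$, and
\begin{equation}\label{eq:nuclear}
    \|C^{[k]}\|_1\le\|R_-\|_{\HS}\|R_+\|_{\HS}
    \le\frac12\bigl(\|R_-\|_{\HS}^2+\|R_+\|_{\HS}^2\bigr).
\end{equation}

Now hold $(s_-,z_-)$ fixed. The reduced state $\sigma$ of $\psi_{s,z}$ on
$\mathfrak H_-$ is a positive definite operator on the span of the
$\chi_-\phi_i^-$, a space that does not depend on $(s_+,z_+)$. Both $Z$ and
$Z\sigma$ are integrals of $\chi_+^2$ against fixed functions. They are therefore
annihilated by $\partial_{s_+}+\frac12\Delta_{z_+}$, and the product rule gives
$\mathcal A_+\sigma=0$. For a coordinate $z^b$ of $z_+$, the derivative
$\partial_{z^b}\sigma$ has entries $\lambda_i\lambda_jA^b_{ji}$ in the basis
$(e_i^-)$. The chain rule and Lemma~\ref{lem:hessian} yield
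\[
    \mathcal A_+u
    =\frac12\sum_b\cE''(\sigma)[\partial_{z^b}\sigma,\partial_{z^b}\sigma]
    \le-2\|R_+\|_{\HS}^2 .
\]
The same argument with the reduced state on $\mathfrak H_+$ gives
$\mathcal A_-u\le-2\|R_-\|_{\HS}^2$. By \eqref{eq:nuclear},
\[
    u((\tau,\tau),\zeta_\tau)+4\int_0^\tau\|C_{\tau'}^{[k]}\|_1\,d\tau'
\]
is a local supermartingale. It is nonnegative and starts from $\cE_k(\psi)$, so
its expectation is at most $\cE_k(\psi)$. Drop the term $u\ge0$ and let
$\tau\to\infty$.
\end{proof}

\begin{proposition}\label{prop:epi}
Let $F_1,\dots,F_n\in\R^{p\times r}$ satisfy $\sum_iF_iF_i^\top=\one$ and
$\|F_i\|_{\op}^2\le w$. Put $X:=\sum_iF_i\xi_i$, and let $G$ be an independent
standard Gaussian vector in $\R^p$. Then, for every $\tau_1>0$,
\[
    \Ent\bigl(X+\tau_1^{-1/2}G\bigr)
    \ge\frac p2\log\frac{2\pi e}{J(\psi)}-\frac w2\sum_{k=1}^{n-1}\cE_k(\psi).
\]
\end{proposition}

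\begin{proof}
Write $J=J(\psi)$ and $\mmse(\tau):=\E|X-\E[X\mid\sqrt\tau X+G]|^2$. The identity
of Guo, Shamai and Verd\'u \cite{GSV}, valid for every square-integrable $X$,
states that
\begin{equation}\label{eq:immse}
    \Ent\bigl(X+\tau_1^{-1/2}G\bigr)
    =\frac p2\log\frac{2\pi e}{\tau_1}+\frac12\int_0^{\tau_1}\mmse(\tau)\,d\tau .
\end{equation}
Let $\mathbf F:=(F_1,\dots,F_n)$. Since $\mathbf F\mathbf F^\top=\one$, the pair
$(X,\tau^{-1/2}\mathbf F\zeta_\tau)$ has the law of $(X,\sqrt\tau X+G)$. Observing
all of $\zeta_\tau$ can only reduce the error, so
\begin{equation}\label{eq:split}
    \mmse(\tau)\ge\sum_i\E\Tr(F_iC_{\tau,ii}F_i^\top)
    +2\sum_{i<j}\E\Tr(F_iC_{\tau,ij}F_j^\top).
\end{equation}

For the diagonal terms we use the van Trees argument. Applying $\partial_{i,g}$ to
the logarithm of the joint density of $(\xi,\zeta_\tau)$ gives
$\mathsf s:=\partial_{i,g}\log f_\psi(\xi)+g\cdot B_{\tau,i}$, and
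$\E\mathsf s^2\le J+\tau$. Integration by parts gives
\[
    \E\bigl[g\cdot(\xi_i-\E[\xi_i\mid\zeta_\tau])\,\mathsf s\bigr]=-1 .
\]
There are no boundary terms, since $f_\psi$ is a polynomial times a Gaussian. By
the Cauchy--Schwarz inequality, $\E C_{\tau,ii}\succeq(J+\tau)^{-1}\one$. The
first sum in \eqref{eq:split} is therefore at least $p/(J+\tau)$.

For the second sum, fix $m\in\{3,\dots,2n-1\}$ and put $k=\lfloor m/2\rfloor$.
Every pair $i<j$ with $i+j=m$ satisfies $i\le k<j$. Consider the block matrix
indexed by $i\le k<j$ whose $(i,j)$ block is $F_i^\top F_j$ if $i+j=m$, and zero
otherwise. It has at most one nonzero block in each row and column, so its
operator norm is at most $w$. By duality of the operator and trace norms,
\[
    \Bigl|\sum_{i<j,\ i+j=m}\Tr(F_iC_{\tau,ij}F_j^\top)\Bigr|
    \le w\|C_\tau^{[k]}\|_1 .
\]
Each $k$ arises from at most two values of $m$. Hence
\[
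    \mmse(\tau)\ge\frac p{J+\tau}-4w\sum_{k=1}^{n-1}\E\|C_\tau^{[k]}\|_1 .
\]
By Lemma~\ref{lem:dissipation}, the integral in \eqref{eq:immse} is at least
$p\log(\tau_1/J)-w\sum_k\cE_k(\psi)$. This gives the claim.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:bound}}

Replacing $F$ by $I^{-1/2}F$, we may assume that $I=\one$. Fix $\varepsilon>0$ and
put $\kappa_\varepsilon:=\kappa+\varepsilon T$. For each $n$, choose
$0=t_0<\dots<t_n=T$ with
\[
    \int_{t_{i-1}}^{t_i}(\ell(t)+\varepsilon)\,dt=\frac{\kappa_\varepsilon}n .
\]
The lengths $\Delta_i:=t_i-t_{i-1}$ are at most
$\kappa_\varepsilon/(\varepsilon n)$. Put
\[
    I_n:=\sum_i\Delta_iF(t_i)F(t_i)^\top,\qquad
    F_i:=\sqrt{\Delta_i}\,I_n^{-1/2}F(t_i).
\]
Then $I_n\to\one$ and $\sum_iF_iF_i^\top=\one$. By uniform continuity of $\ell$,
we have $\Delta_i\ell(t_i)\le\kappa_\varepsilon/n$ for all $i$ once $n$ is large.
Thus $\|F_i\|_{\op}^2\le w_n:=\|I_n^{-1}\|_{\op}\,\kappa_\varepsilon/n$.

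Let $\psi_n$ be the polynomial that Lemma~\ref{lem:discrete} associates with this
partition. Apply Proposition~\ref{prop:epi} to it with $\tau_1=n$. Parts (i) and
(ii) of that lemma give
\[
    w_n\sum_{k=1}^{n-1}\cE_k(\psi_n)\to
    \int_0^T(\ell(t)+\varepsilon)\,\cE(\bar\rho_t)\,dt,
    \qquad
    \limsup_{n\to\infty}J(\psi_n)\le1 .
\]
By part (iii), $\sum_iF_i\xi_i+n^{-1/2}G$ converges in law, with its second
moments, to $\int_0^TF\,d\Yvec$. This limit is a translate of $\eta$. The upper
semicontinuity in (N2) gives
\[
    \Ent(\eta)\ge\frac p2\log(2\pi e)
    -\frac12\int_0^T(\ell(t)+\varepsilon)\,\cE(\bar\rho_t)\,dt .
\]
Letting $\varepsilon\to0$ proves \eqref{eq:entropy}. The Gaussian bound in (N2)
then gives \eqref{eq:det}.

Finally, apply \eqref{eq:det} to the one-row weight $a^\top F$, where
$a\in\R^p\setminus\{0\}$. Its leverage has total mass one, so
$a^\top\Sigma a\ge e^{-\cE_*}a^\top Ia$. This proves \eqref{eq:loewner}. \qed

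\subsection{Optimality}

\subsubsection{Proof of Theorem~\ref{thm:sharp}}

Let $r=p$ and $d=p+1$, with orthonormal basis $|0\rangle,\dots,|p\rangle$. For
$q\in(0,1)$, take
\begin{equation}\label{eq:star}
    H=0,\qquad L_k=\kb0k-q\kb k0,\qquad
    \rho_0=\frac{\kb00+q^2\sum_{k=1}^p\kb kk}{1+pq^2}.
\end{equation}
We have $L_k^*L_k=\kb kk+q^2\kb00$. With $X_k:=\kb0k+\kb k0$, direct
multiplication gives
\begin{gather*}
    \cL\rho_0=0,\qquad
    \cK_k\rho_0=-\frac{q(1-q)}{1+pq^2}X_k,\\
    \cL X_k=-\frac{1+2q+pq^2}2X_k,\qquad
    \Tr(\cK_jX_k)=2(1-q)\delta_{jk}.
\end{gather*}
In particular $\bar\rho_t=\rho_0$ and $h=0$. By \eqref{eq:second},
$T^{-1}\Cov\Yvec_T\to S_{p,q}\one$ as $T\to\infty$, where
\begin{equation}\label{eq:S}
    S_{p,q}=1-\frac{8q(1-q)^2}{(1+pq^2)(1+2q+pq^2)} .
\end{equation}
By the time change in (N4), on any fixed horizon there are location models with
averaged state $\rho_0$ and gain arbitrarily close to $-p\log S_{p,q}$. Moreover,
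\[
    \Tr\rho_0^{1/2}=\frac{1+pq}{(1+pq^2)^{1/2}},\qquad
    \Tr\rho_0^{3/2}=\frac{1+pq^3}{(1+pq^2)^{3/2}} .
\]

For (i), fix $y\in(0,x)$ and put $q=y/(8p)$. As $p\to\infty$, both $\cE(\rho_0)$
and $-p\log S_{p,q}$ tend to $y$. The supremum is therefore at least $x$, and
Theorem~\ref{thm:bound} shows that it is at most $x$.

For (ii), take $p=1$ and let $q\to0$. Then $S_{1,q}=1-8q+32q^2+O(q^3)$, so
$-\log S_{1,q}=8q+O(q^3)$. For any constants $a$ and $b$,
\[
    a\bigl(\Tr\rho_0^{1/2}-1\bigr)+b\bigl(1-\Tr\rho_0^{3/2}\bigr)
    =aq+\frac{3b-a}2q^2+O(q^3).
\]
A valid bound thus requires $a\ge8$, and it requires $b\ge8/3$ when $a=8$.

For (iii), put $q=(3p)^{-1/2}$. Then $1-S_{p,q}\sim\frac92q$, and hence
$-p\log S_{p,q}\sim\frac{3\sqrt3}2\sqrt p$. The upper bound follows from
$\cG\le\cE_*\le8\sqrt d$. \qed

\subsubsection{Proof of Theorem~\ref{thm:threshold}}

We pass one channel through $K$ weak parametric amplifiers \cite{CG} with widely
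separated rates, and then truncate to a finite dimension.

\emph{Linear systems.}
Let $a_1,\dots,a_K$ be annihilation operators on Fock space. Put
$X_k=a_k+a_k^*$ and $P_k=i(a_k^*-a_k)$, so that $[X_j,P_k]=2i\delta_{jk}$. Given a
real $K\times K$ matrix $A$ and $u,v\in\R^K$, set
\begin{equation}\label{eq:linear}
    L=\frac12(u\cdot X+iv\cdot P),\qquad
    H=\frac14\sum_{j,k}\Bigl(A+\frac12vu^\top\Bigr)_{jk}(P_jX_k+X_kP_j).
\end{equation}
The commutation relations give $\cL^*X=AX$ and $\cL^*P=A'P$, where
$A':=-A^\top-uv^\top$. They also show that $\cL$ acts on the characteristic
function $\Tr(\rho e^{i(y\cdot X+z\cdot P)})$ as
\[
    y^\top A\nabla_y+z^\top A'\nabla_z-\frac12(v\cdot y)^2-\frac12(u\cdot z)^2 ;
\]
see \cite[Chapter~6]{WM}. Hence the Gaussian state with characteristic function
$e^{-(y^\top Uy+z^\top U'z)/2}$ satisfies $\cL\rho=0$ if
\begin{equation}\label{eq:lyap}
    AU+UA^\top+vv^\top=0,\qquad A'U'+U'(A')^\top+uu^\top=0 .
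\end{equation}
In this state $\Tr(X\,\cK\rho)=Uu-v$. Put
\begin{equation}\label{eq:c}
    c(t):=u^\top e^{tA}(Uu-v).
\end{equation}
If $A$ is stable, then \eqref{eq:lyap} gives
$-2u^\top A^{-1}Uu=(u^\top A^{-1}v)^2$, and so
\begin{equation}\label{eq:dc}
    1+2\int_0^\infty c(t)\,dt=(1+u^\top A^{-1}v)^2 .
\end{equation}

\emph{The cascade.}
Put $x':=x+\varepsilon/2$, $s:=x'/(8K)$ and $\vartheta:=e^{-4s}$. For
$\delta\in(0,1)$, let $b_k:=\delta^k$ and $u_k=v_k:=\sqrt{(1+\vartheta)b_k}$. Let
$A$ be lower triangular, with $A_{kk}=-b_k$ and $A_{kj}=-u_ku_j$ for $j<k$. Then
$A'$ is the same matrix with diagonal entries $-\vartheta b_k$, so both are
stable. Forward substitution gives
\[
    \bigl((i\omega-A)^{-1}v\bigr)_k
    =\frac{u_k}{i\omega+b_k}\prod_{j<k}\frac{i\omega-\vartheta b_j}{i\omega+b_j},
    \qquad
    \bigl((i\omega-A')^{-1}u\bigr)_k
    =\frac{u_k}{i\omega+\vartheta b_k}
    \prod_{j<k}\frac{i\omega-b_j}{i\omega+\vartheta b_j},
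\]
and $1+u^\top A^{-1}v=(-\vartheta)^K$. The quantity \eqref{eq:dc} therefore equals
$\vartheta^{2K}=e^{-x'}$.

By Plancherel's theorem, the solutions $U$ and $U'$ of \eqref{eq:lyap} are the
Gram matrices of these two families of functions in $L^2(d\omega/2\pi)$. The
products over $j<k$ are bounded uniformly in $\omega$ and $\delta$. As
$\delta\to0$, the off-diagonal entries are thus
$O(\sqrt\delta\log(1/\delta))$. For the diagonal entries, substitute
$\omega=b_k\omega'$ and use dominated convergence to get
\[
    U_{kk}\to\frac{1+\vartheta}2\,\vartheta^{2(k-1)},\qquad
    U'_{kk}\to\frac{1+\vartheta}{2\vartheta}\,\vartheta^{-2(k-1)} .
\]
Consequently $UU'\to\cosh^2(2s)\one$.

For small $\delta$, both matrices are positive definite. Choose a real invertible
$R$ such that
\[
    RUR^\top=R^{-\top}U'R^{-1}=\diag(\nu_1,\dots,\nu_K).
\]
The $\nu_k^2$ are the eigenvalues of $UU'$, so $\nu_k\to\cosh(2s)>1$. Replace
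$(A,u,v)$ by $(RAR^{-1},R^{-\top}u,Rv)$. This leaves $c$ unchanged and makes both
solutions of \eqref{eq:lyap} equal to $\diag(\nu_k)$. The system
\eqref{eq:linear} now has the stationary state
\begin{equation}\label{eq:thermal}
    \rho=\bigotimes_{k=1}^K(1-q_k^2)\,q_k^{2a_k^*a_k},\qquad
    \frac{1+q_k^2}{1-q_k^2}=\nu_k,\quad 0<q_k<1 .
\end{equation}
As $\delta\to0$ we have $q_k\to q:=\tanh s$, and hence
\[
    \Tr\rho^\beta\to\Bigl(\frac{(1-q^2)^\beta}{1-q^{2\beta}}\Bigr)^K,
    \qquad 0<\beta<1 .
\]
For $\beta=1/2$ the limit is $e^{sK}=e^{x'/8}$. For $\beta=\alpha$ it tends to one
as $K\to\infty$, because $Kq^{2\alpha}=O(K^{1-2\alpha})$.

\emph{Choice of parameters.}
Take $K$ large, and then $\delta$ small, so that $\Tr\rho^\alpha<1+\varepsilon$
and $8\log\Tr\rho^{1/2}<x+\varepsilon$. Since \eqref{eq:dc} equals
$e^{-x'}<e^{-x}$, there is a horizon $T'$ with
\[
    1+2\int_0^{T'}\Bigl(1-\frac t{T'}\Bigr)c(t)\,dt<e^{-x}.
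\]
By Lemma~\ref{lem:truncation}, a sufficiently large finite truncation satisfies
$\E Y_{T'}^2<e^{-x}T'$, and its averaged state obeys the two trace bounds on
$[0,T']$. Its location model has $\Sigma\le\E Y_{T'}^2$ and $I=T'$. The time change
in (N4) transfers this model to $[0,T]$. \qed

\section{Example}\label{sec:example}

For a qubit, $\cE$ is largest at the maximally mixed state, where it equals
$8(\sqrt2-1)+\frac83(1-2^{-1/2})<4.1$. Theorem~\ref{thm:bound} therefore gives
$V\succeq I^{-1}/61$ for every qubit model. This includes the model simulated in
\cite{KN}, at every measurement strength and every horizon.

The bound is much closer to the truth when the averaged state is nearly pure.
Table~\ref{tab} compares it with the exact value \eqref{eq:S} for the system
\eqref{eq:star} with $p=1$. The smallest ratio in this family is
$8\sqrt2-11\approx0.314$, reached when $2q/(1+q^2)=\sqrt2-1$.

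\begin{table}[ht]
\caption{The long-time ratio $\Sigma/I$ for the qubit \eqref{eq:star}, and the
lower bound \eqref{eq:loewner}.}\label{tab}
\centering
\begin{tabular}{@{}lccc@{}}
\toprule
$q$ & $0.05$ & $0.1$ & $0.2$\\
\midrule
$S_{1,q}$ & $0.673$ & $0.470$ & $0.316$\\
$e^{-\cE(\rho_0)}$ & $0.671$ & $0.452$ & $0.213$\\
\bottomrule
\end{tabular}
\end{table}

\appendix
\section{Auxiliary lemmas}\label{app}

The formulas in the first lemma are standard; compare \cite[Eq.~(12)]{BG}.

\begin{lemma}\label{lem:mgf}
For continuous $f:[0,T]\to\R^r$ we have
$\E\exp\int_0^Tf\cdot d\Yvec=\Tr\sigma_T$, where
\begin{equation}\label{eq:tilted}
    \dot\sigma_t=\Bigl(\cL+\sum_kf_k(t)\cK_k+\frac12|f(t)|^2\Bigr)\sigma_t,
    \qquad\sigma_0=\rho_0 .
\end{equation}
For a constant vector $f\in\R^r$,
\begin{equation}\label{eq:second}
    \E(f\cdot\Yvec_T)^2=T|f|^2+2\sum_{j,k}f_jf_k\int_0^T\!\!\int_0^t
    \Tr\bigl(\cK_je^{(t-s)\cL}\cK_k\bar\rho_s\bigr)\,ds\,dt .
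\end{equation}
\end{lemma}

\begin{proof}
Apply It\^o's formula to $\rho_t\exp\int_0^tf\cdot d\Yvec$. The terms containing
$\Tr(\cK_k\rho_t)$ cancel in the drift. Since $\rho_t$ is bounded, the stochastic
integral is a martingale, and the expectation solves \eqref{eq:tilted}. Expanding
the solution to second order in $f$ gives \eqref{eq:second}.
\end{proof}

Given a partition $0=t_0<\dots<t_n=T$ with lengths $\Delta_i$, put
$Q:=-iH-\frac12\sum_kL_k^*L_k$ and
\[
    M_i(y):=\Bigl(\one+\Delta_iQ+\sqrt{\Delta_i}\sum_ky_kL_k\Bigr)
    (\one+\Delta_i^2Q^*Q)^{-1/2},\qquad y\in\R^r .
\]
Then $\int M_i^*M_i\,d\gamma=\one$. Hence the polynomial
\[
    \psi_n(x):=M_n(x_n)\cdots M_1(x_1)\rho_0^{1/2}
\]
satisfies $\int\|\psi_n\|_{\HS}^2\,d\gamma=1$. Let $\xi$ have law
$\|\psi_n\|_{\HS}^2\,d\gamma$.

\begin{lemma}\label{lem:discrete}
Along any sequence of partitions with $\max_i\Delta_i\to0$, the following hold.
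\begin{itemize}
\item[(i)] $\max_k|\cE_k(\psi_n)-\cE(\bar\rho_{t_k})|\to0$.
\item[(ii)] $\limsup_nJ(\psi_n)\le1$.
\item[(iii)] Under Assumption~\ref{ass:cont},
$\sum_i\sqrt{\Delta_i}F(t_i)\xi_i\to\int_0^TF\,d\Yvec$ in law, and all moments
converge.
\end{itemize}
\end{lemma}

\begin{proof}
Shifting the Gaussian variable shows that, uniformly for bounded $f\in\R^r$ and
bounded $\sigma$,
\begin{equation}\label{eq:euler}
    \int e^{\sqrt{\Delta_i}f\cdot y}M_i(y)\sigma M_i(y)^*\,\gamma(dy)
    =\sigma+\Delta_i\Bigl(\cL+\sum_kf_k\cK_k+\frac12|f|^2\Bigr)\sigma
    +O(\Delta_i^2).
\end{equation}
Compositions of these maps form an Euler scheme for \eqref{eq:tilted}, and so
converge to its solution uniformly in time.

For (i), the map $\phi\mapsto M_n(x_n)\cdots M_{k+1}(x_{k+1})\phi$ is an isometry
from $\C^d$ into $\mathfrak H_+$. The reduced state of $\psi_n$ on $\mathfrak H_+$
is the image under this isometry of
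\[
    \int M_k\cdots M_1\rho_0M_1^*\cdots M_k^*\,d\gamma .
\]
By \eqref{eq:euler} with $f=0$, this matrix differs from $\bar\rho_{t_k}$ by
$o(1)$, uniformly in $k$. Uniform continuity of $\cE$ on $d\times d$ density
matrices gives (i).

For (ii), the operator $2\partial_{i,g}-g\cdot x_i$ in \eqref{eq:fisher} replaces
the factor $M_i(y)$ by
\[
    \widetilde M_i(y)=-(g\cdot y)\one+O\bigl(\sqrt{\Delta_i}(1+|y|^2)\bigr).
\]
Integrating out the other variables bounds the integral in \eqref{eq:fisher} by
$\|\int\widetilde M_i^*\widetilde M_i\,d\gamma\|_{\op}=1+O(\sqrt{\Delta_i})$.

For (iii), fix $a\in\R^p$ and use \eqref{eq:euler} with $f=F(t_i)^\top a$ at step
$i$. By Lemma~\ref{lem:mgf}, the moment generating function of the sum converges
at $a$ to that of $\int_0^TF\,d\Yvec$. Since $a$ is arbitrary, (iii) follows.
\end{proof}

\begin{lemma}\label{lem:truncation}
Let $H,L$ be given by \eqref{eq:linear}, and suppose that $U=U'=\diag(\nu_k)$
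solve \eqref{eq:lyap}, with $\nu_k>1$. Let $\rho$ and $c$ be given by
\eqref{eq:thermal} and \eqref{eq:c}. Let $\Pi_m$ be the projection onto
$\sum_ka_k^*a_k\le m$, and consider the finite-dimensional system
\[
    H_m:=\Pi_mH\Pi_m,\qquad L_m:=\Pi_mL\Pi_m,\qquad
    \rho^{(m)}:=\Pi_m\rho/\Tr(\Pi_m\rho),
\]
with initial state $\rho^{(m)}$. Fix $T'>0$ and $\beta\in(0,1)$. As $m\to\infty$,
its averaged state and record satisfy
\[
    \max_{t\le T'}\bigl|\Tr\bar\rho_t^{\,\beta}-\Tr\rho^\beta\bigr|\to0,
    \qquad
    \E Y_{T'}^2\to T'+2\int_0^{T'}(T'-t)c(t)\,dt .
\]
\end{lemma}

\begin{proof}
Call a quantity negligible if it is $O(e^{-c_0m})$ for some $c_0>0$, uniformly in
$t\le T'$. The dimension $d_m$ and the norms of the truncated operators grow
polynomially in $m$, whereas $\rho$ has exponential tails in the number basis.

Write $\cL_m$ and $\cK_m$ for the truncated maps. Since $\cL$ has degree two in the
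$a_k,a_k^*$ and $\cL\rho=0$,
\[
    \cL_m(\Pi_{m-2}\rho)=\cL(\Pi_{m-2}\rho)=-\cL\bigl((\one-\Pi_{m-2})\rho\bigr).
\]
Hence $\|\cL_m\rho^{(m)}\|_1$ is negligible. The semigroup $e^{t\cL_m}$ contracts
the trace norm, so $\|\bar\rho_t-\rho^{(m)}\|_1$ is negligible too. By Weyl's
eigenvalue inequality,
\[
    \bigl|\Tr\bar\rho_t^{\,\beta}-\Tr(\rho^{(m)})^\beta\bigr|
    \le d_m\|\bar\rho_t-\rho^{(m)}\|_1^\beta .
\]
As $\Tr(\rho^{(m)})^\beta\to\Tr\rho^\beta$, the first assertion follows.

For the second assertion, we may replace $\bar\rho_s$ by $\rho^{(m)}$ in
\eqref{eq:second} with negligible error. Put
\[
    \omega_t:=e^{t\cL_m}\cK_m\rho^{(m)},\qquad
    X^{(m)}:=\Pi_mX\Pi_m,\qquad
    y(t):=\Tr(X^{(m)}\omega_t)\in\R^K .
\]
Since $\Tr(\cK_m\omega_t)=u\cdot y(t)$, it suffices to show that
$y(t)\to e^{tA}(Uu-v)$ uniformly on $[0,T']$. At $t=0$ this follows from the
exponential tails of $\rho$.

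The components of $\cL_m^*X^{(m)}-AX^{(m)}$ are self-adjoint and have polynomial
norm. They vanish on the range of $\Pi_{m-3}$, where the truncations have no
effect. They are therefore supported on $\Pi':=\Pi_m-\Pi_{m-3}$. For every
$\lambda>0$,
\[
    \pm\cK_m\rho^{(m)}\preceq\lambda L_m\rho^{(m)}L_m^*+\lambda^{-1}\rho^{(m)} .
\]
Apply the positive map $e^{t\cL_m}$, compress by $\Pi'$, and optimize over
$\lambda$. This gives
\[
    \|\Pi'\omega_t\Pi'\|_1\le2\|L_m\|_{\op}\bigl(\Tr\Pi'\bar\rho_t\bigr)^{1/2},
\]
which is negligible. Hence $\dot y-Ay$ is negligible, and variation of constants
finishes the proof.
\end{proof}

\end{document}
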